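# A ONE-IDENTITY PROOF OF THE EXCESS-RISK BOUND UNDER ACQUISITION SHIFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier can be trained for a planned image-acquisition policy from partly labeled historical records, at the price of estimating several auxiliary models. Anonymous (2027) bounds its excess Brier risk by sampling error, optimization error, and second-order terms in the errors of these models. We give a shorter, self-contained proof under the same assumptions. Written in terms of the true label, observed or not, the training score differs from the target conditional risk by three terms. The first has mean zero, and the other two are controlled by Cauchy–Schwarz. The argument lowers the constant of the label-error term from $4$ to $2\sqrt2$, which cannot be reduced. The same identity also yields the guarantee for uncorrected policy weighting.

## 1 INTRODUCTION

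Suppose a hospital owns two scanners and intends to route more patients to the newer one. Its archive reflects the old routing, and only some archived images carry a diagnosis. Training a classifier for the new routing then calls for two corrections, one for assignment and one for missing labels. Both rely on fitted models, whose errors pass into the classifier.

We revisit Theorem 1 of Anonymous (2027), hereafter the source paper, which bounds the cost of these errors. Its proof identifies the intervention law, computes the bias of the label correction, inserts that bias into an exact remainder, and expands the remainder once more. We instead compare the score with the complete-data loss before taking any expectation, so that both corrections appear in a single line of algebra.

The ingredients have precedents. The intervention and its identification are due to Kennedy (2019), and Kim et al. (2021) treat missing outcomes. Factoring the error of an augmented pseudo-outcome into two residuals is the textbook argument for double robustness (Tsiatis, 2006). Rotnitzky et al. (2021) study product-form bias for ratios of conditional means, and Schindl et al. (2024, Remark 3) express incremental effects through such a ratio. Related work gives general learning bounds for orthogonal losses (Foster & Syrgkanis, 2023) and evaluates a fixed predictor under covariate shift with selective labels (Ulichney & Coston, 2026). Our proofs invoke no result from these works or from the source paper.

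We make three contributions. First, we derive the full theorem from one pointwise identity. Second, we obtain the best possible numerical constant in its label term. Third, we recover the source paper's separately proved bound for policy weighting from the same identity, with smaller constants.

## 2 Target risk and identification

A unit has covariates $C$, an environment $A\in\{0,1\}$, potential images $H^0,H^1$, an observed image $H$, and one of $K$ classes, $Y$, with one-hot vector $\mathbf Y$. The class is recorded when $R=1$. Write $X=(A,C,H)$, so that a record is $(X,R,R\mathbf Y)$. A predictor $f$ maps images measurably into the probability simplex $\Delta^{K-1}$ and incurs the loss $L_f=\|f(H)-\mathbf Y\|_2^2$.

Fix $0<\delta<\infty$ and put

$$\pi_0=P(A=1\mid C),\qquad d=1+(\delta-1)\pi_0,\qquad q_1=\delta\pi_0/d,\qquad q_0=1-q_1. \tag{1}$$

Given $C$, the planned policy draws $A^*=a$ with probability $q_a$, independently of $(Y,H^0,H^1)$. The target is

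$$\mathcal R(f)=\mathbb E\|f(H^{A^*})-\mathbf Y\|_2^2 .$$

We use the four conditions of the source paper.

**Assumption 1** (Consistency). $H=H^A$.

**Assumption 2** (Conditional exchangeability). For each $a$, the pair $(H^a,Y)$ is independent of $A$ given $C$.

**Assumption 3** (Missing at random). $R$ and $Y$ are independent given $X$.

**Assumption 4** (Label positivity). $e_0:=P(R=1\mid X)$ is almost surely positive.

By the last two conditions, $\mu_0:=\mathbb E(\mathbf Y\mid X,R=1)$ equals $\mathbb E(\mathbf Y\mid X)$. Define the conditional risks

$$m_{a,f}=\mathbb E(L_f\mid A=a,C),\qquad m_f=q_0m_{0,f}+q_1m_{1,f}.$$

Where $P(A=a\mid C)=0$ we have $q_a=0$, and we set $m_{a,f}=0$. The source paper's Equation (20) defines $m_{a,f}$ by averaging $\mathbb E(L_f\mid X,R=1)$ instead of $L_f$. The two definitions agree by Assumptions 3–4 and iterated expectation.

**Proposition 1.** *Under Assumptions 1 and 2,*

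$$\mathbb E(\delta^A\mid C)=d,\qquad \mathbb E(\delta^AL_f\mid C)=d\,m_f,\qquad \mathcal R(f)=\mathbb E\,m_f. \tag{2}$$

## 3 Analysis of corrected learning

### 3.1 The corrected score and its decomposition

The data form three folds $S_\eta,S_m,S_\ell$, and $P_m,P_\ell$ denote averages over the last two. From now on, $P$ and $\mathbb E$ integrate over a fresh unit with everything learned from the data held fixed.

The fold $S_\eta$ supplies fits $\widehat\pi(C)$, $\widehat e(X)$, and $\widehat\mu(X)$ that almost surely satisfy, for a fixed $\epsilon>0$,

$$\widehat\pi\in[0,1],\qquad \widehat e\in[\epsilon,1],\qquad \widehat\mu\in\Delta^{K-1}. \tag{3}$$

Define $\widehat d$ and $\widehat q_a$ by putting $\widehat\pi$ into Equation (1), and let

$$\widehat w=\delta^A/\widehat d,\qquad \widehat Z=\widehat\mu+\frac{R}{\widehat e}(\mathbf Y-\widehat\mu),\qquad \widehat T_f=1+\|f(H)\|_2^2-2f(H)^T\widehat Z .$$

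The fold $S_m$ supplies ridge regressions on features $\psi(C)$ with penalty $\lambda>0$:

$$\widehat m_{a,f}(c)=\psi(c)^T(\widehat G_a+\lambda I)^{-1}P_m[\mathbf 1(A=a)\psi\widehat T_f],\qquad \widehat G_a=P_m[\mathbf 1(A=a)\psi\psi^T]. \tag{4}$$

With $\widehat m_f=\sum_a\widehat q_a\widehat m_{a,f}$, the corrected score is

$$\widehat\Gamma_f=\widehat w\widehat T_f+(1-\widehat w)\widehat m_f .$$

The learner returns any $\widehat f\in\mathcal F_n$ with $P_\ell\widehat\Gamma_{\widehat f}\le\inf_{f\in\mathcal F_n}P_\ell\widehat\Gamma_f+\varepsilon^{\rm opt}$.

The learner cannot use a missing label, but the analysis can. For any function $g$ of $C$, in particular $g=\widehat m_f$, every unit satisfies

$$\boxed{\begin{aligned}\widehat w\widehat T_f+(1-\widehat w)g-m_f={}&\widehat w(L_f-m_f)+(1-\widehat w)(g-m_f)\\&+2\widehat w\,(1-R/\widehat e)\,f(H)^T(\mathbf Y-\widehat\mu).\end{aligned}} \tag{5}$$

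Taking expectations removes the first term and replaces $\delta^A$ by $d$ in the second. In the third, it replaces $(R,\mathbf Y)$ by $(e_0,\mu_0)$.

**Proposition 2.** *Suppose Assumptions 1–4 and Equation (3) hold. Put*

$$\rho=(\delta-1)(\widehat\pi-\pi_0)/\widehat d,\qquad v=\widehat w\,(1-e_0/\widehat e)(\mu_0-\widehat\mu).$$

*For every predictor $f$ and bounded measurable function $g$ of $C$,*

$$P[\widehat w\widehat T_f+(1-\widehat w)g]-\mathcal R(f)=\mathbb E[\rho\,(g-m_f)]+2\,\mathbb E[f(H)^Tv]. \tag{6}$$

### 3.2 Uniform excess-risk bound

Write $\|U\|_P=(\mathbb E\|U\|_2^2)^{1/2}$. With suprema over $f\in\mathcal F_n$, the error measures are

$$r_\pi=\|\widehat\pi-\pi_0\|_P,\qquad r_e=\|\widehat e-e_0\|_P,\qquad r_\mu=\|\widehat\mu-\mu_0\|_P,\qquad \mathcal E_\Gamma=\sup_f|(P_\ell-P)\widehat\Gamma_f|,$$

$$r_{\rm arm}=\sup_f\Big\|\sum_aq_a(\widehat m_{a,f}-m_{a,f})\Big\|_P,\qquad M_\Delta=\sup_f\|\widehat m_{1,f}-\widehat m_{0,f}\|_\infty .$$

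The constants are

$$W_\delta=\max(\delta,\delta^{-1})=\frac{\delta}{\min(1,\delta)^2},\qquad B_\delta=\frac{|\delta-1|}{\min(1,\delta)},\qquad C_\delta=\frac{\delta|\delta-1|}{\min(1,\delta)^3}=B_\delta W_\delta .$$

**Theorem 1.** *Suppose Assumptions 1–4 and Equation (3) hold, the units in the three folds are i.i.d., and $\sup_c\|\psi(c)\|_2\le B$. Let $\mathcal F_n$ be any nonempty measurable class of predictors that is fixed given $S_\eta$. Then, almost surely,*

$$\mathcal R(\widehat f)-\inf_{f\in\mathcal F_n}\mathcal R(f)\le2\mathcal E_\Gamma+2B_\delta r_\pi r_{\rm arm}+2C_\delta M_\Delta r_\pi^2+\frac{2\sqrt2\,W_\delta}{\epsilon}r_er_\mu+\varepsilon^{\rm opt}, \tag{7}$$

*and $M_\Delta\le2B^2/(\epsilon\lambda)$.*

This is Theorem 1 of the source paper with $2\sqrt2$ in place of $4$. It requires no convexity, attained infimum, assignment positivity, or moment condition on $1/e_0$. Appendix A contains the entire proof, including both propositions. Appendix B gives an example with equality.

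The choice $g\equiv1$ covers policy weighting. Take folds $k$ with sample proportions $\alpha_k$, averages $P_k$, and out-of-fold fits satisfying Equation (3). Put $\widehat\ell_{k,f}=\widehat w_k(\widehat T_{k,f}-1)$ and $\mathcal E_k=\sup_f|(P_k-P)\widehat\ell_{k,f}|$.

**Corollary 1.** *Under Assumptions 1–4, if $\widehat f^{\rm w}$ minimizes $\sum_k\alpha_kP_k\widehat\ell_{k,f}$ over $\mathcal F_n$ up to $\varepsilon^{\rm opt}$, then*

$$\mathcal R(\widehat f^{\rm w})-\inf_{f\in\mathcal F_n}\mathcal R(f)\le\sum_k\alpha_k\Big\{2\mathcal E_k+2B_\delta\,\mathbb E|\widehat\pi_k-\pi_0|+\frac{2\sqrt2\,W_\delta}{\epsilon}r_{e,k}r_{\mu,k}\Big\}+\varepsilon^{\rm opt}.$$

This implies Theorem 2 of the source paper and divides its propensity coefficient by $W_\delta$ (Appendix C).

## 4 Discussion and Limitations

**What is simpler.** The original argument passes through the true and fitted image-level risks $\eta_f$ and $\widehat\eta_f$. Keeping $\mathbf Y$ in the algebra makes both unnecessary. Our proof also needs no oracle pseudo-outcome, true weight, or joint intervention law. The table compares the steps, with equation numbers in the middle column referring to the source paper.

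| Step | Source paper | This proof |
|---|---|---|
| Target | Joint intervention law (16) | Conditional means only |
| Score bias | Label bias (27), inserted into remainder (28) | Expectation of one identity |
| Bias bound | Split (35), second expansion (36), three bounds (37) | A triangle inequality and two product bounds |
| Ridge contrast | Coefficient and prediction bounds for each arm (34) | One signed average |

**What is shared.** Equation (6) is equivalent to the source paper's remainder (28), reached more directly. Our triangle inequality is the norm form of its Equation (35), and both ridge bounds use $|\widehat T_f|\le2/\epsilon$. Both proofs end with the standard comparison for approximate minimizers. The smaller label constant comes from bounding a difference of biases, a device that the source paper applies to the propensity term in its Proposition 4.

The original proof is also elementary, so the gain lies in fewer steps and auxiliary objects rather than in a new technique. As in the original theorem, rates require separate control of $\mathcal E_\Gamma$ and $r_{\rm arm}$. Our example shows that the numerical constant $2\sqrt2$ is optimal, but does not address the dependence on $\delta$.

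## AI USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been formally verified.

## A Proof of the excess-risk bound

**Proof of Proposition 1.** By Equation (1), $\delta^aP(A=a\mid C)=d\,q_a$. Summing over $a$, without and with the factor $m_{a,f}$, gives the first two identities. Where $q_a>0$, we also have $P(A=a\mid C)>0$, so Assumptions 1 and 2 give $m_{a,f}=\mathbb E(\|f(H^a)-\mathbf Y\|_2^2\mid C)$. Averaging over the conditionally independent draw $A^*$, and then over $C$, gives the third. □

**Proof of Proposition 2.** The left side of Equation (5) equals $\widehat w(\widehat T_f-m_f)+(1-\widehat w)(g-m_f)$. Since $\|\mathbf Y\|_2=1$,

$$\widehat T_f=L_f+2f(H)^T(\mathbf Y-\widehat Z),\qquad \mathbf Y-\widehat Z=(1-R/\widehat e)(\mathbf Y-\widehat\mu).$$

This proves Equation (5), all of whose terms are bounded.

Given $C$, Equation (2) shows that the first two terms on its right side have means $0$ and $(1-d/\widehat d)(g-m_f)=\rho(g-m_f)$. Given $X$, the variables $R$ and $\mathbf Y$ are independent with means $e_0$ and $\mu_0$, so the third term has mean $2f(H)^Tv$. Finally, $\mathbb E\,m_f=\mathcal R(f)$. □

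**Proof of Theorem 1.** Any two simplex points satisfy $\|x-y\|_2^2\le\|x\|_2^2+\|y\|_2^2\le2$. We use this in both parts.

*Excess risk.* Because $d,\widehat d\ge\min(1,\delta)$,

$$\widehat w\le W_\delta,\qquad |\rho|\le B_\delta|\widehat\pi-\pi_0|,\qquad |\widehat q_1-q_1|=\frac{\delta|\widehat\pi-\pi_0|}{d\,\widehat d}\le W_\delta|\widehat\pi-\pi_0|. \tag{8}$$

Replacing $\widehat q$ by $q$ in $\widehat m_f$ changes it by at most $M_\Delta|\widehat q_1-q_1|$. The triangle inequality and Cauchy–Schwarz therefore give, respectively,

$$\sup_f\|\widehat m_f-m_f\|_P\le r_{\rm arm}+W_\delta M_\Delta r_\pi,\qquad \mathbb E\|v\|_2\le W_\delta r_er_\mu/\epsilon . \tag{9}$$

Fix $f\in\mathcal F_n$. Approximate minimization gives $P\widehat\Gamma_{\widehat f}-P\widehat\Gamma_f\le2\mathcal E_\Gamma+\varepsilon^{\rm opt}$. Apply Equation (6) to $(f,\widehat m_f)$ and $(\widehat f,\widehat m_{\widehat f})$, whose regressions are bounded because $\psi$ is, and subtract:

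$$\begin{aligned}\mathcal R(\widehat f)-\mathcal R(f)&\le2\mathcal E_\Gamma+\varepsilon^{\rm opt}+\mathbb E[\rho(\widehat m_f-m_f)]-\mathbb E[\rho(\widehat m_{\widehat f}-m_{\widehat f})]+2\mathbb E[\{f(H)-\widehat f(H)\}^Tv]\\&\le2\mathcal E_\Gamma+\varepsilon^{\rm opt}+2B_\delta r_\pi(r_{\rm arm}+W_\delta M_\Delta r_\pi)+2\sqrt2\,W_\delta r_er_\mu/\epsilon .\end{aligned}$$

The second line uses Cauchy–Schwarz with Equations (8) and (9). Since $f$ is arbitrary and $B_\delta W_\delta=C_\delta$, Equation (7) follows.

*Ridge contrast.* The affine map $z\mapsto1+\|f(H)\|_2^2-2f(H)^Tz$ sends each vertex of the simplex to its squared distance from $f(H)$. It therefore sends the whole simplex into $[0,2]$. The loss $\widehat T_f$ is its value at $\widehat Z=s\mathbf Y-(s-1)\widehat\mu$, where $s=R/\widehat e\in\{0\}\cup[1,1/\epsilon]$. Thus $\widehat T_f$ either lies in $[0,2]$ or is a difference of two numbers in $[0,2/\epsilon]$, and $|\widehat T_f|\le2/\epsilon$.

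By Equation (4),

$$\widehat m_{1,f}(c)-\widehat m_{0,f}(c)=P_m\big[(2A-1)\,\psi(c)^T(\widehat G_A+\lambda I)^{-1}\psi(C)\,\widehat T_f\big].$$

Since $\widehat G_a\succeq0$, every term in this average is at most $(B^2/\lambda)(2/\epsilon)$ in absolute value. □

## B Sharpness of the label constant

Let $\delta=1$ and $K=2$, let $C$, $A$, and the images be constant, and take $R\equiv1$ and $\mu_0=(1/4,3/4)$. Choose $\widehat e=\epsilon=1/2$, $\widehat\mu=(0,1)$, and $\mathcal F_n=\{(1,0),(0,1)\}$. Then $\widehat\Gamma_f=\widehat T_f$, and $\widehat Z=2\mathbf Y-\widehat\mu$ has mean $(1/2,1/2)$.

With $|S_\ell|=4$, the empirical class frequencies equal $\mu_0$ with probability $27/64$. On that event $\mathcal E_\Gamma=0$ and the two predictors tie, so $\widehat f=(1,0)$ is permitted with $\varepsilon^{\rm opt}=0$. Its excess risk is $3/2-1/2=1$. Since $B_\delta=C_\delta=0$, $r_e=1/2$, and $r_\mu=\sqrt2/4$, the right side of Equation (7) also equals $1$. □

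## C Proof of the weighted bound

Apply Equation (6) in fold $k$ with $g\equiv1$. Its left side is $P\widehat\ell_{k,f}+1-\mathcal R(f)$. Since $|1-m_f|\le1$, Equations (8) and (9) show that this quantity differs between any two predictors by at most

$$2B_\delta\,\mathbb E|\widehat\pi_k-\pi_0|+2\sqrt2\,W_\delta r_{e,k}r_{\mu,k}/\epsilon .$$

Approximate minimization gives $\sum_k\alpha_kP(\widehat\ell_{k,\widehat f^{\rm w}}-\widehat\ell_{k,f})\le2\sum_k\alpha_k\mathcal E_k+\varepsilon^{\rm opt}$ for every $f\in\mathcal F_n$. Adding the foldwise bounds with weights $\alpha_k$ proves Corollary 1. □
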